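# A Strongly Convergent Projection Algorithm for Monotone Variational Inequalities with Stale Operator Values and Logarithmic Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities in Hilbert spaces whose operator is a monotone sum of $L_i$-Lipschitz, possibly nonmonotone, operators $F_i$. We propose a projection algorithm that starts each step from a weighted average of all past iterates. It accepts values of $F_i$ that are up to $\tau_i$ iterations old, together with adversarial errors of norm at most $\delta$. Let $\Lambda=\sum_iL_i\tau_i$ and take the stepsize $1/(13\Lambda)$. If a solution exists and $\delta=0$, the iterates converge strongly, and on a set of diameter $D$ the gap after $N$ iterations is $O(\Lambda D^2\log N/N)$. For a single undelayed $L$-Lipschitz operator and small $\delta>0$, the algorithm reaches gap $6\delta D$ along a path of length $O(D\log(LD/\delta))$. For deterministic algorithms on an infinite-dimensional ball, we prove that this length is optimal up to a constant, and that the gap bound is optimal up to its logarithm when $N\ge\max_i\tau_i$.

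**Keywords:** variational inequality, extrapolation from the past, delays, path length, strong convergence, lower bound

**AMS subject classifications.** 47H05, 65K15, 65Y20, 90C33

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathcal C\to\mathbb H$. The variational inequality problem asks for $x\in\mathcal C$ with
$$\langle Fx,z-x\rangle\ge0,\qquad\forall z\in\mathcal C.\tag{1.1}$$
We write $\mathcal S$ for its solution set.

Evaluating $F$ is often the main cost of solving (1.1). Popov's method [18], called *extrapolation from the past* in [9], saves one evaluation per iteration by using a stored value:
$$y_n=P_{\mathcal C}(x_n-\lambda Fy_{n-1}),\qquad x_{n+1}=P_{\mathcal C}(x_n-\lambda Fy_n).\tag{1.2}$$
Shehu and Bai [19] combined this idea with a contraction step and Halpern's anchoring [11], and obtained strong convergence. As future work, they proposed sums $F=F_1+\dots+F_m$ whose terms are evaluated cyclically or selected according to their cost. The stored values then have very different ages, which raises the following question: *how old can the stored values be, and what does their age cost?*

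For one $L$-Lipschitz monotone operator with delay $\tau\le N$, the optimal gap after $N$ rounds on a set of diameter $D$ has order $\tau LD^2/N$ [24]. Applied to a sum, this result charges every term with the largest delay. Sliding methods evaluate the terms at different rates, in nested loops. The method of [13] treats two terms, one of which may be nonmonotone. The method of [14] treats $m$ monotone terms, with a factor $6^m$ in its evaluation bounds. Asynchronous projective splitting [7] permits general bounded delays, but it also requires monotone terms. Randomized methods [1, 8] need only the sum to be monotone, but they rely on sampling the terms from a prescribed distribution.

Our approach is geometric. A stored value of $F_i$ stays accurate until the iterate has moved away, so old values are harmless if the trajectory is short. Path lengths have been studied for gradient descent [10]. For monotone operators, anchored methods [4, 21] have residual $O(1/n)$ when the values are exact, and hence take short steps. However, stale values are inexact, and small errors can resonate with the rotational part of $F$. For Halpern's iteration, errors of order $1/N$ can produce a path of length of order $\sqrt N$ (Remark 3.2). We therefore need a trajectory that stays short under *arbitrary* small errors.

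We obtain one from the scheme
$$y_n=P_{\mathcal C}(w_n-\lambda g_n),\tag{1.3}$$
where $g_n$ is the available estimate of $Fy_n$ and $w_n$ is a heavy-tailed average of the whole past. There is no correction step.

**Our Contributions.** Let $F$ be monotone, let $F_i$ be $L_i$-Lipschitz, and suppose that the stored value of $F_i$ is at most $\tau_i$ iterations old. Put $\Lambda=\sum_iL_i\tau_i$ and $\lambda=1/(13\Lambda)$. Both lower bounds below concern deterministic algorithms on an infinite-dimensional ball.

- **Each term pays only for its own delay.** Suppose that a solution lies within distance $D$ of $x_0$ and that there are no further errors. For every pattern of delays, the iterates converge strongly to $P_{\mathcal S}(x_0)$, and the best residual is $O(\Lambda D\log^{3/2}N/N)$. If $\mathcal C$ has diameter $D$, the gap is $O(\Lambda D^2\log N/N)$. We prove the lower bound $\Lambda D^2/(24N)$ for the gap when $N\ge\max_i\tau_i$.
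- **Optimal path length under errors.** Suppose that $\mathcal C$ has diameter $D$ and that an $L$-Lipschitz $F$ is known up to errors of norm $\delta$. The best attainable gap then has order $\delta D$. As $LD/\delta\to\infty$, the least path length that guarantees this accuracy is $\Theta(D\log(LD/\delta))$, and (1.3) attains it.
- **Deterministic operator selection.** On a set of diameter $D$, a threshold rule reaches gap $\varepsilon$ with $1+O(mL_iD^2\varepsilon^{-1}\log(2LD^2/\varepsilon))$ evaluations of each $F_i$, where $L=\sum_iL_i$ and $\varepsilon\le LD^2$.

**Outline.** Section 2 collects definitions and classical lemmas. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 discusses limitations.

## 2 Preliminaries

**Definition 2.1** The operator $F$ is *monotone* if $\langle Fu-Fv,u-v\rangle\ge0$ for all $u,v\in\mathcal C$. For $x\in\mathcal C$, let $N_{\mathcal C}(x)$ be the normal cone, and put
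$$\operatorname{res}(x)=\operatorname{dist}(0,Fx+N_{\mathcal C}(x)),\qquad \operatorname{Gap}(x)=\sup_{z\in\mathcal C}\langle Fz,x-z\rangle .$$
The *path length* of $q_0,\dots,q_K$ is $\sum_{k=1}^K\|q_k-q_{k-1}\|$.

The residual dominates the usual stopping criterion $\|x-P_{\mathcal C}(x-Fx)\|$. If $F$ is monotone, then so is $F+N_{\mathcal C}$, and
$$\langle Fz,x-z\rangle\le\langle v,x-z\rangle,\qquad\forall z\in\mathcal C,\ v\in Fx+N_{\mathcal C}(x).\tag{2.1}$$

**Lemma 2.1** (Minty; see [2]) *If $F$ is monotone and continuous, then $\mathcal S=\{x\in\mathcal C:\operatorname{Gap}(x)\le0\}$. In particular, $\mathcal S$ is closed and convex.*

**Lemma 2.2** (Hardy's and Hilbert's inequalities [12, Chapter IX]) *Every square-summable real sequence $\{a_k\}_{k\ge1}$ satisfies*
$$\sum_{n\ge1}\Big(\frac1n\sum_{k=1}^na_k\Big)^2\le4\sum_{k\ge1}a_k^2,\qquad \sum_{n\ge1}\Big(\sum_{k\ge1}\frac{a_k}{n+k-1}\Big)^2\le\pi^2\sum_{k\ge1}a_k^2 .$$

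**Lemma 2.3** (Kaluza [15]) *Let $a_0=1$, and let $a_j>0$ and $a_j^2\le a_{j-1}a_{j+1}$ for $j\ge1$. Then all nonconstant coefficients of the power series $1/\sum_{j\ge0}a_j\zeta^j$ are nonpositive.*

We equip $\mathbb H^N$ with the inner product $\langle X,Y\rangle=\sum_{n=1}^N\langle X_n,Y_n\rangle$. The matrix with *symbol* $\sum_{j\ge0}a_j\zeta^j$ maps $X\in\mathbb H^N$ to $(\sum_{k=1}^na_{n-k}X_k)_{n\le N}$. Its norm is at most $\sum_{j<N}|a_j|$. Such matrices multiply as their symbols do, so they commute. We write $\ell_N=1+\ln N$, so that $\sum_{n\le N}1/n\le\ell_N$.

## 3 Main Results

### 3.1 The Proposed Algorithm

**Assumption 3.1** *$F=\sum_{i=1}^mF_i$, where $F_i:\mathcal C\to\mathbb H$ is $L_i$-Lipschitz with $L_i>0$. The sum $F$ is monotone, and $\mathcal S\neq\emptyset$.*

Fix integers $\tau_i\ge1$ and a number $\delta\ge0$, and put $\Lambda=\sum_iL_i\tau_i$. Set $\varphi_0=0$ and $\varphi_1=1$. For $n\ge1$, define
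$$p_n=\frac{2}{4n^2-1},\qquad t_n=\sum_{j\ge n}p_j=\frac1{2n-1},\qquad \varphi_{n+1}=\frac{2n+1}{2n}\varphi_n .$$

**Algorithm 3.1**

**Initialization.** Choose $y_0=x_0\in\mathcal C$ and $0<\lambda\le1/(13\Lambda)$.

**Iterative Step.** For $n\ge1$, receive a vector
$$g_n=\sum_{i=1}^mF_iy_{k_i(n)}+\xi_n,\qquad \max\{0,n-\tau_i\}\le k_i(n)\le n-1,\qquad\|\xi_n\|\le\delta,\tag{3.1}$$
and compute
$$\begin{cases}w_n=\alpha_nx_0+\displaystyle\sum_{k=1}^{n-1}p_{n-k}\frac{\varphi_k}{\varphi_n}\,y_k,\\[2mm] y_n=P_{\mathcal C}(w_n-\lambda g_n),\end{cases}\qquad\text{where }\ \alpha_n=1-\sum_{k=1}^{n-1}p_{n-k}\frac{\varphi_k}{\varphi_n}.\tag{3.2}$$
The averaged iterate is $\bar y_N=\sum_{n=1}^N\varphi_ny_n\big/\sum_{n=1}^N\varphi_n$.

**Remark 3.1**

(i) The indices $k_i(n)$ and the errors $\xi_n$ may be chosen by an adversary who sees the iterates. The algorithm uses only $g_n$ and an upper bound on $\Lambda$.

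(ii) For $m=\tau_1=1$ and $\delta=0$, we have $g_n=Fy_{n-1}$, as in (1.2). Evaluating each $F_i$ once every $\tau_i$ iterations is another instance of (3.1).

(iii) Since $\alpha_n\ge t_n>0$, the point $w_n$ is a convex combination of past iterates. Averaging over the whole past goes back to Mann [16], and monotone evolution equations with memory are studied in [6]. The particular weights in (3.2) are chosen so that Lemmas 3.1 and 3.2 hold together.

We need four properties of the weights:
$$\begin{gathered}n\le\varphi_n^2\le\tfrac43n,\qquad \varphi_{n+1}-\varphi_n=\frac{\varphi_n}{2n}\ \text{ decreases for } n\ge1,\\ (\varphi_n-\varphi_{n-1})^2\le\frac1n,\qquad\sum_{n=1}^N\varphi_n=\frac{2N+1}3\varphi_N.\end{gathered}\tag{3.3}$$
The first follows from $\varphi_n^2/n=\prod_{l<n}\big(1+\frac1{4l(l+1)}\big)\le e^{1/4}$. The others follow from the first and the recursion.

### 3.2 Path Length and Convergence Rates

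Fix $N\ge1$, $x^*\in\mathcal S$ and $D\ge\|x_0-x^*\|$. Put
$$e_n=Fy_n-g_n,\qquad v_n=\frac{w_n-y_n}{\lambda}+e_n .\tag{3.4}$$
The characterization of $P_{\mathcal C}$ gives $v_n\in Fy_n+N_{\mathcal C}(y_n)$. Hence
$$\langle v_n-v_k,y_n-y_k\rangle\ge0,\qquad\langle v_n,y_n-x^*\rangle\ge0.\tag{3.5}$$
Define $U,V,E\in\mathbb H^N$ by
$$U_n=\varphi_n(y_n-x^*),\qquad V_n=\varphi_nv_n,\qquad E_n=\varphi_ne_n .$$
Let $\Delta$, $B$, $Z$ and $T$ be the matrices with the respective symbols
$$1-\zeta,\qquad(1-\zeta)^{1/2}=\sum_{j\ge0}c_j\zeta^j,\qquad1-\sum_{j\ge1}p_j\zeta^j,\qquad\sum_{j\ge0}t_{j+1}\zeta^j .$$
Write $\varphi=(\varphi_1,\dots,\varphi_N)$ and $\mathbf 1=(1,\dots,1)$. Using $\sum_{n\ge1}\varphi_n\zeta^{n-1}=(1-\zeta)^{-3/2}$, we have
$$B^2=\Delta,\qquad Z=T\Delta,\qquad B\varphi=\mathbf 1,\qquad(Z\mathbf 1)_n=t_n,\qquad(Z\varphi)_n=\alpha_n\varphi_n.\tag{3.6}$$
By (3.2), $\varphi_n(y_n-w_n)=(ZU)_n-(Z\varphi)_n(x_0-x^*)$. Thus (3.4) becomes
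$$ZU+\lambda V=(Z\varphi)(x_0-x^*)+\lambda E.\tag{3.7}$$

The first lemma shows that monotonicity survives the half-difference $B$. It is a weighted instance of the multiplier argument of Zames and Falb [22] and Willems and Brockett [20].

**Lemma 3.1** *Under (3.5), $\langle BU,BV\rangle\ge0$.*

*Proof.* We have $c_0=1$. For $j\ge1$, the numbers $c_j$ are negative, $|c_j|$ decreases, and $\sum_{j\ge1}|c_j|=1$. Let $G=B^\top B$. For $n>k$,
$$G_{nk}=c_{n-k}+\sum_{j=1}^{N-n}|c_j|\,|c_{j+n-k}|\le c_{n-k}+|c_{n-k}|=0 .$$
Moreover, $(G\varphi)_n=(B^\top\mathbf 1)_n=\sum_{j=0}^{N-n}c_j\ge0$. By the symmetry of $G$,
$$\langle BU,BV\rangle=\sum_n\varphi_n(G\varphi)_n\langle y_n-x^*,v_n\rangle+\sum_{n>k}\varphi_n\varphi_k(-G_{nk})\langle y_n-y_k,v_n-v_k\rangle .$$
Every term is nonnegative by (3.5). □

For $Y\in\mathbb H^N$, let $\widehat Y(\omega)=\sum_nY_ne^{\mathrm in\omega}$, with values in the complexification of $\mathbb H$, and put
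$$[Y]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm i\omega}|\,\|\widehat Y(\omega)\|^2\,d\omega .$$

**Lemma 3.2** *For every $Y\in\mathbb H^N$,*
$$\max\{\|BY\|,\|B^\top Y\|\}\le[Y],\qquad\langle ZY,Y\rangle=\frac\pi4[Y]^2,\qquad\sum_{n=1}^Nt_n\|Y_n\|^2\le\frac\pi2[Y]^2 .$$

*Proof.* Extend $Y$ by zero to all integers. Then $BY$ and $B^\top Y$ are restrictions of convolutions whose Fourier multipliers have modulus $|1-e^{\mathrm i\omega}|^{1/2}$. Parseval's identity gives the first claim.

The Fourier series of $|\sin(\omega/2)|$ reads
$$1-\sum_{j\ge1}p_j\cos j\omega=\frac\pi2\Big|\sin\frac\omega2\Big|=\frac\pi4|1-e^{\mathrm i\omega}| .$$
Parseval's identity now gives the second claim. The third follows from the second and
$$\langle ZY,Y\rangle\ge\sum_n\|Y_n\|^2-\frac12\sum_{n>k}p_{n-k}\big(\|Y_n\|^2+\|Y_k\|^2\big)\ge\frac12\sum_nt_n\|Y_n\|^2 .\qquad\square$$

The next estimate is the core of the analysis. It bounds the velocity by the errors, with a coefficient independent of $N$. Bounds of this type are classical for subgradient flows [3], but they fail for the flow of a rotation.

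**Lemma 3.3** *Let Assumption 3.1 hold, and let $y_1,\dots,y_N$ satisfy (3.2) with arbitrary vectors $g_n$. Then*
$$\|\Delta U\|\le1.6\,D\sqrt{\ell_N}+1.3\,\lambda\|E\|,\tag{3.8}$$
$$\lambda\|V\|\le\lambda\|E\|+\ell_N\big(\|\Delta U\|+D\sqrt{\ell_N}\big).\tag{3.9}$$

*Proof.* Let $Y=BU$. Apply $B$ to (3.7) and take the inner product with $Y$. Since $BZ=ZB$ and $BZ\varphi=Z\mathbf 1$,
$$\langle ZY,Y\rangle+\lambda\langle BV,BU\rangle=\sum_nt_n\langle x_0-x^*,Y_n\rangle+\lambda\langle E,B^\top Y\rangle .$$
Lemmas 3.1 and 3.2, the Cauchy–Schwarz inequality and $\sum_{n\le N}t_n\le\ell_N$ give
$$\frac\pi4[Y]^2\le D\sqrt{\frac{\pi\ell_N}2}\,[Y]+\lambda\|E\|\,[Y].$$
Now $\|\Delta U\|=\|BY\|\le[Y]$. Since $\sqrt{8/\pi}<1.6$ and $4/\pi<1.3$, this proves (3.8).

For (3.9), substitute $Z=T\Delta$ in (3.7) and use $\|T\|\le\ell_N$ and $\|\Delta\varphi\|\le\sqrt{\ell_N}$. □

Conversely, the errors caused by delays are bounded by the velocity.

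**Lemma 3.4** *Let $M=\max\{\|\Delta U\|,D\}$. If $\tau\ge1$ is an integer and $\max\{0,n-\tau\}\le k(n)\le n-1$ for all $n$, then*
$$\Big(\sum_{n=1}^N\varphi_n^2\|y_n-y_{k(n)}\|^2\Big)^{1/2}\le5\tau M .$$

*Proof.* For $1\le k\le N$ we have $\|U_k\|\le\sqrt k\,\|\Delta U\|\le\varphi_kM$. Hence $\|y_k-x^*\|\le M$ for $0\le k\le N$. The indices $n\le2\tau$ therefore contribute at most $4M^2\sum_{n\le2\tau}\varphi_n^2\le16\tau^2M^2$ to the sum.

Let $n>2\tau$ and $k=k(n)$, so that $k>n/2$. By (3.3),
$$0\le\frac{\varphi_n}{\varphi_k}-1\le\frac{n-k}{2k}\le\frac\tau n .$$
Since $\varphi_n(y_n-y_k)=U_n-U_k-(\varphi_n/\varphi_k-1)U_k$, we obtain
$$\varphi_n\|y_n-y_k\|\le\sum_{l=n-\tau+1}^n\|(\Delta U)_l\|+\frac\tau n\sum_{l=1}^n\|(\Delta U)_l\| .$$
As a sequence in $n$, the first term has Euclidean norm at most $\tau M$. The second has norm at most $2\tau M$ by Hardy's inequality. The indices $n>2\tau$ thus contribute at most $9\tau^2M^2$. □

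**Theorem 3.1** *Let Assumption 3.1 hold, let $\{y_n\}$ be generated by Algorithm 3.1, and let $\operatorname{dist}(x_0,\mathcal S)\le D$. Then, for every $N\ge1$,*
$$\sum_{n=1}^N\|y_n-y_{n-1}\|\le40D\ell_N+80\lambda\delta N,\tag{3.10}$$
$$\min_{1\le n\le N}\operatorname{res}(y_n)\le\Big(\frac2{N(N+1)}\sum_{n=1}^Nn\operatorname{res}(y_n)^2\Big)^{1/2}\le\frac{12D\ell_N^{3/2}}{\lambda N}+12\delta\ell_N.\tag{3.11}$$
*If, in addition, $\operatorname{diam}\mathcal C\le D$, then*
$$\operatorname{Gap}(\bar y_N)\le\frac{4D^2\ell_N}{\lambda N}+5\delta D.\tag{3.12}$$

*Proof.* Take $x^*=P_{\mathcal S}(x_0)$ and put $R_N=D\sqrt{\ell_N}+\lambda\delta N$. By (3.1),
$$\|e_n\|\le\sum_iL_i\|y_n-y_{k_i(n)}\|+\delta .$$
Minkowski's inequality, Lemma 3.4 and $\|\varphi\|\le1.2N$ give
$$\lambda\|E\|\le5\lambda\Lambda M+1.2\lambda\delta N\le\tfrac5{13}M+1.2\lambda\delta N .$$
Inserting this in (3.8) gives $\|\Delta U\|\le1.6R_N+M/2$. Since $D\le R_N$, also $M\le1.6R_N+M/2$. Consequently,
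$$M\le4R_N,\qquad\lambda\|E\|\le2D\sqrt{\ell_N}+3\lambda\delta N.\tag{3.13}$$

*Residual.* By (3.9) and (3.13), $\lambda\|V\|\le8\ell_NR_N$. Since $n\operatorname{res}(y_n)^2\le\|V_n\|^2$, this proves (3.11).

*Path length.* Apply Lemma 3.4 with $\tau=1$, and (3.13), with any $n\le N$ in place of $N$. This gives
$$\Big(\sum_{k=1}^nk\|y_k-y_{k-1}\|^2\Big)^{1/2}\le20\big(D\sqrt{\ell_N}+\lambda\delta n\big).\tag{3.14}$$
Let $n_0$ be the largest integer in $[0,N]$ with $\lambda\delta n_0\le D\sqrt{\ell_N}$. By (3.14) and the Cauchy–Schwarz inequality, the first $n_0$ steps have total length at most $40D\ell_N$.

Divide the indices $k>n_0$ into the blocks $N2^{-j-1}<k\le N2^{-j}$, $j\ge0$. On each block, $\sum1/k\le1$. Applying (3.14) at the last index of a nonempty block shows that its steps have total length at most $40\lambda\delta N2^{-j}$. Summing over $j$ proves (3.10).

*Gap.* Fix $z\in\mathcal C$ and put $a_n=\varphi_n\|y_n-z\|^2$. By (2.1), (3.4) and the convexity of $\|\cdot\|^2$,
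$$\begin{aligned}\lambda\varphi_n\langle Fz,y_n-z\rangle&\le\frac{\varphi_n}2\big(\|w_n-z\|^2-\|y_n-z\|^2\big)+\lambda D\|E_n\|\\&\le\frac{D^2}2(Z\varphi)_n-\frac12(Za)_n+\lambda D\|E_n\| .\end{aligned}$$
We sum over $n\le N$, using
$$\sum_n(Za)_n=\sum_nt_{N+1-n}a_n\ge0,\qquad\sum_n(Z\varphi)_n\le\varphi_N\ell_N,\qquad\sum_n\|E_n\|\le\varphi_N\|E\| .$$
Since $\sum_n\varphi_n\ge\frac23N\varphi_N$, (3.13) yields
$$\langle Fz,\bar y_N-z\rangle\le\frac3{2\lambda N}\Big(\frac52D^2\ell_N+3\lambda\delta ND\Big),$$
which implies (3.12). □

**Remark 3.2** Halpern's weights do not give (3.10), even with implicit steps. In the complex plane, take $Fy=\mathrm iy/(\lambda\sqrt N)$ and $y_0=x_0=0$, and let
$$y_n=\tfrac1nx_0+(1-\tfrac1n)y_{n-1}-\lambda(Fy_n+\xi_n).$$
Write $(1+\mathrm i/\sqrt N)^{-1}=re^{-\mathrm i\theta}$ and choose $\xi_n=-\delta e^{-\mathrm in\theta}$. Then
$$ny_n=\lambda\delta e^{-\mathrm i(n+1)\theta}\sum_{k=1}^nk\,r^{n-k+1}.$$
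Since $r^N\ge e^{-1/2}$, the modulus $|y_n|$ has order $\lambda\delta n$ for $n\le N$. Each step turns by the angle $\theta=\arctan N^{-1/2}$. The path length is therefore at least a constant times $\lambda\delta N^{3/2}$.

**Corollary 3.1** *Let Assumption 3.1 hold, with $\operatorname{diam}\mathcal C\le D$, $L=\sum_iL_i$ and $0<\delta\le LD$. Take all $\tau_i=1$ and $\lambda=1/(13L)$. After $N=O\big(\frac{LD}\delta\ln\frac{2LD}\delta\big)$ iterations, Algorithm 3.1 has $\operatorname{Gap}(\bar y_N)\le6\delta D$ and path length $O\big(D\ln\frac{2LD}\delta\big)$. The constants are absolute.*

*Proof.* Let $N$ be the least positive integer with $N\ge52\ell_NLD/\delta$. It has the stated order, and (3.12) gives the bound on the gap. By minimality, $\lambda\delta N\le4D\ell_N+\lambda\delta\le5D\ell_N$. Hence (3.10) bounds the length by $440D\ell_N$. □

The short path gives a rule for deciding which operators to evaluate.

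**Corollary 3.2** *Let Assumption 3.1 hold, with $\operatorname{diam}\mathcal C\le D$, $L=\sum_iL_i$ and $0<\varepsilon\le LD^2$. Choose $\delta_i>0$ with $\sum_i\delta_i=\varepsilon/(6D)$, and set $z_i=x_0$. Before iteration $n$, replace $z_i$ by $y_{n-1}$ and re-evaluate $F_i$ exactly when $L_i\|y_{n-1}-z_i\|>\delta_i$. Run (3.2) with $g_n=\sum_iF_iz_i$ and $\lambda=1/(13L)$. Then gap $\varepsilon$ is reached with*
$$1+O\Big(\frac{L_iD}{\delta_i}\ln\frac{2LD^2}\varepsilon\Big)$$
*evaluations of $F_i$. If one evaluation of $F_i$ costs $\chi_i>0$, the choice $\delta_i\propto\sqrt{\chi_iL_i}$ gives total evaluation cost*
$$\sum_i\chi_i+O\Big(\Big(\sum_i\sqrt{\chi_iL_i}\Big)^2\frac{D^2}\varepsilon\ln\frac{2LD^2}\varepsilon\Big).$$

*Proof.* The rule ensures $\|g_n-Fy_{n-1}\|\le\varepsilon/(6D)$, so Corollary 3.1 applies. Between two evaluations of $F_i$, the path length grows by more than $\delta_i/L_i$. □

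**Remark 3.3** We compare these results with the closest earlier ones.

(i) ***Delayed methods [24].*** Up to a logarithm, Theorem 3.1 replaces $(\sum_iL_i)\max_i\tau_i$ by $\sum_iL_i\tau_i$ in the gap bound. For $L_i=2^{-i}$ and $\tau_i=2^i$, these numbers are $2^m-1$ and $m$.

(ii) ***Sliding [14].*** That method needs up to $6^m\max\{1,mL_iD^2/\varepsilon\}$ evaluations of $F_i$. Corollary 3.2 with equal $\delta_i$ replaces $6^m$ by a logarithm and allows nonmonotone terms.

(iii) ***Randomized methods [1, 8].*** For unit costs, Corollary 3.2 attains the bound $(\sum_i\sqrt{L_i})^2D^2/\varepsilon$ of [8] deterministically, up to a logarithm. Variance reduction [1] remains cheaper when the $L_i$ are comparable.

(iv) ***Convex minimization.*** Threshold rules for reusing gradients appear in [5], and bounds involving averaged update periods appear in [23].

### 3.3 Strong Convergence Analysis

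**Theorem 3.2** *Let Assumption 3.1 hold and let $\delta=0$. For every choice of the indices $k_i(n)$ in (3.1), the sequence $\{y_n\}$ generated by Algorithm 3.1 converges strongly to $x^*=P_{\mathcal S}(x_0)$.*

*Proof.* Put $D=\|x_0-x^*\|$, and let $\sum_{j\ge0}\gamma_j\zeta^j$ be the symbol of $Z^{-1}$. The Neumann series shows that $\gamma_0=1$ and $\gamma_j\ge0$. Lemma 2.3 applies to the symbol of $T$. Since $Z^{-1}=\Delta^{-1}T^{-1}$, the sequence $\{\gamma_j\}$ is nonincreasing. The identity $Z^{-1}T=\Delta^{-1}$ reads $\sum_{k=0}^j\gamma_{j-k}t_{k+1}=1$, and so
$$\gamma_j\le\Big(\sum_{k=1}^{j+1}t_k\Big)^{-1}\le\frac2{\ln(2j+3)}.\tag{3.15}$$

Let $\hat y_n,\hat w_n,\hat v_n$ be the sequences given by (3.2) and (3.4) with $g_n=F\hat y_n$. They exist by the contraction principle, because $\lambda\sum_iL_i<1$, and their errors vanish. Monotonicity of $F+N_{\mathcal C}$ and (3.4) give
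$$\|y_n-\hat y_n\|\le\|w_n-\hat w_n\|+\lambda\|e_n\| .$$
Thus $d_n=\varphi_n\|y_n-\hat y_n\|$ satisfies $(Zd)_n\le\lambda\|E_n\|$. Since $Z^{-1}$ has nonnegative entries, (3.13) and (3.15) yield
$$\|y_N-\hat y_N\|\le\frac{2D\sqrt{\ell_N}}{\varphi_N}\Big(\sum_{j<N}\gamma_j^2\Big)^{1/2}=O\big(D/\sqrt{\ell_N}\big).$$
It remains to show that $\hat y_n\to x^*$.

By (3.4) and (3.5),
$$\|\hat y_n-x^*\|^2\le\langle\hat w_n-x^*,\hat y_n-x^*\rangle.\tag{3.16}$$
By induction, $\|\hat y_n-x^*\|\le D$. Lemma 3.3 with $E=0$ gives $\lambda\varphi_N\|\hat v_N\|\le2.6D\ell_N^{3/2}$, so $\hat v_N\to0$. By (2.1) and Lemma 2.1, every weak cluster point of $\{\hat y_n\}$ lies in $\mathcal S$. Since $x^*=P_{\mathcal S}(x_0)$, the numbers $\beta_n=\langle x_0-x^*,\hat y_n-x^*\rangle$ satisfy $\limsup_n\beta_n\le0$.

Put $a_n=\varphi_n\|\hat y_n-x^*\|^2$. Expand $\hat w_n$ in (3.16) and apply Young's inequality to the terms containing $\hat y_k$, $1\le k<n$. This gives
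$$(Za)_n\le2\beta_n(Z\varphi)_n .$$
For $\eta>0$, the right-hand side is at most $2\eta(Z\varphi)_n+b_n$, where $\{b_n\}$ is nonnegative and finitely supported. Applying $Z^{-1}$ and using $\gamma_j\le1$, we get $a_n\le2\eta\varphi_n+\sum_kb_k$. Hence $\limsup_n\|\hat y_n-x^*\|^2\le2\eta$ for every $\eta>0$. □

## 4 Lower Bounds

In this section, $\mathbb H$ is infinite-dimensional and $\mathcal C$ is the closed ball of diameter $D$ centered at $0$. We use the resisting-oracle method of Nemirovski and Yudin [17], with a chain that has links of many lengths.

Fix an integer $J\ge1$ and an orthonormal sequence $\{u_s\}_{s\ge1}$, and put $h=D/\sqrt{12J}$. For $x\in\mathbb H$, write $x[s]=\langle x,u_s\rangle$ if $s\ge1$, and $x[s]=h$ if $s\le0$. For $1\le j\le J$, define
$$A_jx=\sum_{s\ge1}\big(x[s+j]-x[s-j]\big)u_s .$$
This is a skew-adjoint linear operator of norm at most $2$, plus the constant $-h\sum_{s=1}^ju_s$. In particular, $A_j$ is monotone.

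**Lemma 4.1** *Let $F=\sum_{j=1}^Ja_jA_j$ with $a_j\ge0$. If $x\in\mathcal C$ and $x[s]=0$ for all $s>2J$, then*
$$\operatorname{Gap}(x)\ge\frac{D^2}{12J}\sum_{j=1}^Jja_j .$$

*Proof.* The point $z=h\sum_{s=1}^{3J}u_s$ lies in $\mathcal C$. The first $2J$ coordinates of $A_jz$ vanish, so $\langle A_jz,x\rangle=0$. Skew-adjointness gives $\langle A_jz,z\rangle=-jh^2$. Therefore $\langle Fz,x-z\rangle=h^2\sum_jja_j$. □

### 4.1 Effects of Delays

A *deterministic algorithm with delays* $\tau_1,\dots,\tau_m$ first chooses $y_0\in\mathcal C$. It then chooses each $y_n\in\mathcal C$ as an arbitrary function of the exact values $F_iy_k$, for $1\le i\le m$ and $0\le k\le\max\{0,n-\tau_i\}$. Its output is $y_N$. This class includes Algorithm 3.1 with $\delta=0$ and the largest permitted delays, with its last point replaced by $\bar y_N$.

**Theorem 4.1** *Let $L_i>0$ and $N\ge\max_i\tau_i$. For every such algorithm, there are affine monotone $L_i$-Lipschitz operators $F_i$ for which*
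$$\operatorname{Gap}(y_N)\ge\frac{\Lambda D^2}{24N},\qquad\operatorname{res}(y_N)\ge\frac{\Lambda D}{24N}.$$

*Proof.* Take $J=N$ and $F_i=\frac12L_iA_{\tau_i}$. We choose the vectors $u_s$ while the algorithm runs, so that all of them are orthogonal to $y_0$, and $y_k[s]=0$ for $s>J+k$.

Under these conditions, $F_iy_0$ depends only on $u_1,\dots,u_J$, and $F_iy_k$ depends only on $u_1,\dots,u_{J+k+\tau_i}$. Hence $y_n$ is determined by $u_1,\dots,u_{J+n}$. We may therefore choose $u_{J+n+1}$ orthogonal to these vectors and to $y_0,\dots,y_n$. After round $N$, we choose the remaining vectors orthogonal to $y_0,\dots,y_N$.

Lemma 4.1 now gives the first bound. The second follows because (2.1) implies $\operatorname{Gap}\le D\operatorname{res}$. □

### 4.2 Effects of Errors on the Path Length

A *deterministic algorithm with error level* $\delta$ makes an arbitrary but fixed number of adaptive queries $q_0,\dots,q_K$. For each $q_k$, it receives some vector within distance $\delta$ of $Fq_k$. It then outputs a point of $\mathcal C$. Only the path length of the queries is counted.

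No such algorithm guarantees a gap below $\delta D/2$, because the constant operators $\pm\delta u_1$ can both return the answer $0$. Thus Corollary 3.1 reaches the best possible order of accuracy.

**Theorem 4.2** *Let $\delta>0$ and $\kappa=LD^2/(48\varepsilon)\ge3$. Suppose that a deterministic algorithm with error level $\delta$ guarantees gap at most $\varepsilon$ for all affine monotone $L$-Lipschitz operators and all admissible answers. Then, for some such operator and answers, its path length $\mathcal L$ satisfies*
$$\mathcal L\ge\frac{\delta D^2}{302\,\varepsilon}\ln\kappa .$$

*Proof.* Let $J=\lfloor\kappa\ln\kappa\rfloor$ and
$$F=\sum_{j=1}^J\frac L{4j^2}A_j .$$
Its Lipschitz constant is at most $\pi^2L/12<L$.

*Step 1: the part of $F$ that errors can hide.* Suppose that $n\ge J$ and $x[s]=0$ for $s>n$. Put
$$\rho_n(x)^2=\sum_{t=1}^n\frac{x[t]^2}{(n+1-t)^2}.$$
For $s>n$,
$$|(Fx)[s]|\le\frac L4\sum_{t=1}^n\frac{|x[t]|}{(s-t)^2}\le\frac L4\sum_{t=1}^n\frac1{s-t}\cdot\frac{|x[t]|}{n+1-t}.$$
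Since $s-t=(s-n)+(n+1-t)-1$, Hilbert's inequality gives
$$\Big(\sum_{s>n}(Fx)[s]^2\Big)^{1/2}\le\frac{\pi L}4\rho_n(x).\tag{4.1}$$

*Step 2: the answers.* Put $\theta=4\delta/(\pi L)$. Initially, choose $u_1,\dots,u_J$ orthogonal to $q_0$, and set $n=J$. When a query $q_k$ with $k\ge1$ arrives, move a point $x$ along the segment from $q_{k-1}$ to $q_k$. An *event* occurs as soon as one of the following holds:

(a) $\rho_n(x)\ge\theta$;

(b) the point has travelled a length $\theta/2$ since the previous event, or since the start if there was none.

At an event, record $x^{(n)}=x$ and choose a unit vector $u_{n+1}$ orthogonal to $u_1,\dots,u_n,q_0,\dots,q_k$. Then increase $n$ by one and continue from the same point. Step 3 shows that there are only finitely many events.

Once $x$ is at the query $q_k$ and no event is pending, return $\sum_{s\le n}(Fq_k)[s]\,u_s$. All later directions will be orthogonal to $q_k$, so this answer is already determined. Since $\rho_n(q_k)<\theta$, its error is at most $\delta$ by (4.1). When the algorithm stops, choose the remaining directions orthogonal to all queries and to the output.

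*Step 3: counting the events.* Consider any finite initial sequence of events, and set $x^{(n)}=q_0$ for $0\le n<J$. Consecutive recorded points are at distance at most $\theta/2$, and these distances sum to at most $\mathcal L$. By construction, $x^{(t-1)}[t]=0$, so
$$x^{(n)}[t]=\sum_{l=t}^n\big(x^{(l)}[t]-x^{(l-1)}[t]\big),\qquad 1\le t\le n .$$
Apply Hardy's inequality for each fixed $t$, and sum over $t$. With Bessel's inequality, this gives
$$\sum_n\rho_n(x^{(n)})^2\le4\sum_l\|x^{(l)}-x^{(l-1)}\|^2\le2\theta\mathcal L .$$
Hence at most $2\mathcal L/\theta$ events have type (a). At most $2\mathcal L/\theta$ events have type (b). The total is at most $4\mathcal L/\theta=\pi L\mathcal L/\delta$. The same count applies after each query, with $\mathcal L$ replaced by the length so far, which proves the finiteness used in Step 2.

*Step 4: conclusion.* Suppose that $\mathcal L\le\delta J/(\pi L)$. Then there are at most $J$ events, so the output is orthogonal to $u_s$ for all $s>2J$. By Lemma 4.1, its gap is at least
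$$\frac{LD^2}{48J}\sum_{j=1}^J\frac1j>\frac{\kappa\varepsilon\ln(J+1)}J\ge\frac{\kappa\varepsilon\ln\kappa}J\ge\varepsilon ,$$
a contradiction. Therefore
$$\mathcal L>\frac{\delta J}{\pi L}\ge\frac{\delta\kappa\ln\kappa}{2\pi L}=\frac{\delta D^2\ln\kappa}{96\pi\varepsilon},$$
and $96\pi<302$. □

Combining Corollary 3.1 with Theorem 4.2 for $\varepsilon=c\delta D$ determines the optimal length.

**Corollary 4.1** *Fix $c\ge6$, and let $\mathcal C$ be an infinite-dimensional ball of diameter $D$. Consider the deterministic algorithms with error level $\delta$ that guarantee gap at most $c\delta D$ for all monotone $L$-Lipschitz operators. As $LD/\delta\to\infty$, the least worst-case path length among them is*
$$\Theta\Big(D\ln\frac{LD}\delta\Big),$$
*with constants depending only on $c$. Algorithm 3.1 attains this order.*

## 5 Conclusion and Discussion

Averaging the whole past with the weights (3.2) bounds the velocity of a projection method by its errors, for every monotone operator. This estimate yields strong convergence with stale values, rates governed by $\sum_iL_i\tau_i$, and a path length of optimal order at the accuracy that the errors allow.

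The results have the following limitations.

- *Logarithmic factors.* For delays, the upper and lower bounds differ by a factor $\log N$ for the gap and $\log^{3/2}N$ for the residual. The bounds on the path length match when $\varepsilon$ has order $\delta D$. The optimal length for much smaller errors remains open.
- *Assumptions.* Unlike [19], we need monotonicity rather than pseudo-monotonicity, because Lemma 3.1 compares all pairs of iterates. The stepsize also requires an upper bound on $\Lambda$.
- *Implementation.* Algorithm 3.1 stores all past iterates, and we report no numerical experiments. Errors in $w_n$ can be absorbed into $\xi_n$, which suggests compressing the memory by approximating $p_j$ with a short sum of geometric sequences.

## References

[1] Alacaoglu, A., Malitsky, Y., *Stochastic variance reduction for variational inequality methods*, Conference on Learning Theory, (2022).

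[2] Bauschke, H., Combettes, P., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, Cham, (2017).

[3] Brezis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, (1973).

[4] Cai, Y., Zheng, W., *Accelerated single-call methods for constrained min-max optimization*, International Conference on Learning Representations, (2023).

[5] Chen, T., Giannakis, G., Sun, T., Yin, W., *LAG: Lazily aggregated gradient for communication-efficient distributed learning*, Advances in Neural Information Processing Systems, 31 (2018).

[6] Clément, P., Nohel, J., *Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels*, SIAM Journal on Mathematical Analysis, 12 (1981), pp. 514–535.

[7] Combettes, P., Eckstein, J., *Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions*, Mathematical Programming, 168 (2018), pp. 645–672.

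[8] Diakonikolas, J., *A block coordinate and variance-reduced method for generalized variational inequalities of Minty type*, arXiv:2411.00979, (2024).

[9] Gidel, G., Berard, H., Vignoud, G., Vincent, P., Lacoste-Julien, S., *A variational inequality perspective on generative adversarial networks*, International Conference on Learning Representations, (2019).

[10] Gupta, C., Balakrishnan, S., Ramdas, A., *Path length bounds for gradient descent and flow*, Journal of Machine Learning Research, 22 (2021).

[11] Halpern, B., *Fixed points of nonexpanding maps*, Bulletin of the American Mathematical Society, 73 (1967), pp. 957–961.

[12] Hardy, G., Littlewood, J., Pólya, G., *Inequalities*, Cambridge University Press, (1952).

[13] Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., Scutari, G., *Optimal gradient sliding and its application to distributed optimization under similarity*, arXiv:2205.15136, (2022).

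[14] Kovalev, D., Borodich, E., *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601, (2024).

[15] Kaluza, T., *Über die Koeffizienten reziproker Potenzreihen*, Mathematische Zeitschrift, 28 (1928), pp. 161–170.

[16] Mann, W., *Mean value methods in iteration*, Proceedings of the American Mathematical Society, 4 (1953), pp. 506–510.

[17] Nemirovski, A., Yudin, D., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, (1983).

[18] Popov, L., *A modification of the Arrow-Hurwicz method for finding saddle points*, Mathematical Notes, 28 (1980), pp. 845–848.

[19] Shehu, Y., Bai, J., *A strongly convergent projection and contraction algorithm with extrapolations from the past*, preprint.

[20] Willems, J., Brockett, R., *Some new rearrangement inequalities having application in stability analysis*, IEEE Transactions on Automatic Control, 13 (1968), pp. 539–549.

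[21] Yoon, T., Ryu, E., *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, International Conference on Machine Learning, (2021).

[22] Zames, G., Falb, P., *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM Journal on Control, 6 (1968), pp. 89–108.

[23] Zhang, J., Jaillet, P., *Multi-timescale gradient sliding for distributed optimization*, preprint, (2025).

[24] *Minimax round complexity of delayed first-order methods for monotone variational inequalities*, arXiv:2612.09460, (2026).
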